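\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
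\newcommand{\bz}{\bm{z}}
\newcommand{\beps}{\bm{\varepsilon}}

\title{Sharp Error Bounds for Global Minimizers of Ratio-Type Regularization in Sparse Recovery with Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scale-invariant ratios of norms are widely used to promote sparsity, and Yu and Huang recently proposed least squares regularized by $\|\bz\|_{1/2}^{1/2}/\|\bz\|_2^{1/2}$. This work determines how accurate the global minimizers of this model, and of its $\ell_p/\ell_2$ version for $0<p\le1$, can be under Gaussian noise of variance $\sigma^2$. Let $s_*=m/\ln(\eu n/m)$ and $2\le s\le s_*$. For every $m\times n$ matrix of rank $m$ with columns of bounded norm, we construct an $s$-sparse signal for which, with probability as close to one as desired, all global minimizers for all regularization parameters have squared error at least of order $m\sigma^2(s/s_*)^{1-p/2}$. This exceeds the rate of $\ell_1$ regularization by a factor polynomial in $s_*/s$. The bound is attained by Gaussian and orthogonal matrices with an oracle parameter, provided $s$ is at most a small multiple of $s_*$. In the same setting, a power of the ratio attains the $\ell_1$ rate if and only if its exponent is at least $2/(2-p)$. For these matrices, as $s\to\infty$ and $s/s_*\to0$, we also find the leading constant of the worst-case error and an all-or-nothing threshold for signals with entries of equal magnitude. The hard signals have less energy than the whole noise vector, and the lower bound does not extend to local minimizers.
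\end{abstract}

\section{Introduction}\label{sec:intro}
In compressed sensing (CS), an $s$-sparse signal $\bx\in\mathbb{R}^n$ is estimated from noisy linear observations
\begin{equation}\label{eq:data}
\bb=\bA\bx+\beps,\qquad \bA\in\mathbb{R}^{m\times n},\quad m\le n,\qquad \beps\sim\mathcal{N}(\bm0,\sigma^2\bm I),
\end{equation}
usually by adding a sparsity-promoting term to the least squares loss. When the columns of $\bA$ have bounded norm, the benchmark for the squared error is $\sigma^2s\ln(\eu n/s)$. No estimator improves on this order in the worst case \cite{CD}, and $\ell_1$ regularization attains it under restricted eigenvalue conditions \cite{BLT}. Global minimizers of many separable concave penalties satisfy similar bounds, with $\ln n$ as the logarithmic factor \cite{ZZ}.

Ratios of norms are nonseparable penalties that share the scale invariance of the $\ell_0$ norm. For $\ell_1/\ell_2$, Rahimi et al.\ \cite{Rahimi} gave a condition for local optimality of sparse vectors, Xu et al.\ \cite{Xu} proved uniform and stable recovery, Zeng et al.\ \cite{Zeng} studied the existence of solutions, and Tao \cite{Tao} analyzed the alternating direction method of multipliers (ADMM) for the regularized problem. Yu and Huang \cite{YH} proposed the $\ell_{1/2}/\ell_2$ model. They studied recovery for its constrained form, designed an ADMM for its regularized form, and reported that the latter is more accurate than competing methods in noisy experiments. Recovery conditions for more general ratios have since been obtained in \cite{YH26,ZHW}.

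The stability theorems in \cite{Xu,YH,YH26} concern constrained problems with arbitrary bounded noise, so their bounds are governed by the total noise energy $\|\beps\|_2^2\approx m\sigma^2$. It is natural to ask whether, for random noise, the regularized model admits an error bound at the benchmark rate. We consider
\begin{equation}\label{eq:model}
\min_{\bz\in\mathbb{R}^n}\ \cH_\zeta(\bz):=\zeta\,\cR(\bz)^{\alpha}+\frac12\|\bA\bz-\bb\|_2^2,
\qquad \cR(\bz):=\frac{\|\bz\|_p^p}{\|\bz\|_2^p},\quad \cR(\bm0):=1,
\end{equation}
where $0<p\le1$ and $\alpha,\zeta>0$. The model of \cite{YH} is $p=1/2$, $\alpha=1$, and the usual $\ell_1/\ell_2$ model is $p=\alpha=1$. We measure accuracy by
\begin{equation}\label{eq:err}
\err(\bx):=\inf\bigl\{\|\bz-\bx\|_2^2:\ \bz\text{ is a global minimizer of }\cH_\zeta\text{ for some }\zeta>0\bigr\},
\end{equation}
with $\inf\emptyset=+\infty$. Here $\zeta$ may depend on both the signal and the noise. A lower bound on $\err(\bx)$ therefore applies to every tuning rule, including cross-validation.

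The answer is negative. For the model of \cite{YH}, the best worst-case squared error over all sensing matrices of rank $m$ with bounded columns is of order
\[
\sigma^2\,m^{1/4}\bigl(s\ln(\eu n/m)\bigr)^{3/4},
\]
whenever $s\ge2$ is at most a small multiple of $s_*:=m/\ln(\eu n/m)$. The reason is that the ratio of a $k$-sparse vector is at most $k^{1-p/2}$, which is sublinear in $k$. Fitting all the noise at once is then cheap. A parameter large enough to prevent this also removes coefficients far above the noise level.

The closest earlier lower bounds known to us concern separable or convex penalties. Slow or suboptimal rates that no tuning can repair were proved for the Lasso in \cite{DHL,PM}, and for some local minimizers of separable penalties in \cite{ZWJ}. Those results use specially constructed, ill-conditioned matrices. Our bound holds for every matrix, including the identity. The conflict between fitting the noise and biasing the signal was used by Bellec \cite{Bellec} to obtain lower bounds for convex penalties, and our argument has the same two sides. We are not aware of earlier risk lower bounds for ratio penalties.

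Our contributions are as follows.
\begin{enumerate}[label=(\roman*)]
\item For $\alpha=1$, $2\le s\le s_*$, and every matrix of rank $m$ with bounded columns, we prove a worst-case lower bound of order $m\sigma^2(s/s_*)^{1-p/2}$ on $\err$ (Theorem \ref{thm:lower}).
\item For well-conditioned matrices, including Gaussian and orthogonal ones, and $s$ at most a small multiple of $s_*$, we prove a matching upper bound. The two bounds also match at each value of $\|\bx\|_2$, up to an additive term of the benchmark order (Theorem \ref{thm:upper}).
\item In the same setting, we show that \eqref{eq:model} with an oracle parameter attains the benchmark exactly when $\alpha\ge2/(2-p)$. For $p=1/2$ the critical exponent is $4/3$ (Corollary \ref{cor:power}).
\item For $\alpha=1$ and asymptotically isometric matrices, as $s\to\infty$ and $s/s_*\to0$, we identify the leading constant and a sharp recovery threshold. For orthogonal matrices the constant is given by a one-dimensional formula (Theorems \ref{thm:sharp} and \ref{thm:orth}).
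\end{enumerate}

Two restrictions of the lower bound are unavoidable, as Theorem \ref{thm:upper} shows. First, on well-conditioned matrices the loss occurs only when $\|\bx\|_2^2<m\sigma^2$. It therefore does not conflict with the experiments in \cite{YH}, which use 45--55 dB. Second, the bound concerns global minimizers. A local minimizer can be much more accurate, so we make no claim about the particular stationary point returned by ADMM.

Section \ref{sec:notation} collects notation and basic estimates. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:upper} proves the upper bound. Section \ref{sec:sharp} derives the sharp threshold, and Section \ref{sec:conclusion} concludes.

\section{Notation and preliminaries}\label{sec:notation}
Vectors and matrices are written in boldface, $\be_1$ is the first coordinate vector, and $\bz_T$ is the restriction of $\bz$ to an index set $T$. The set of nonzero vectors with at most $s$ nonzero entries is $\Sigma_s$. We fix $p\in(0,1]$, $\alpha>0$, and a failure probability $\eta\in(0,1)$. The letters $c$ and $C$ denote positive constants that depend only on $p,\alpha,\eta$ and may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$. Set
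\[
\nu:=1-\frac p2\in\Bigl[\frac12,1\Bigr),\qquad \kappa:=\alpha\nu,\qquad \cS(\bz):=\cR(\bz)^{1/\nu}.
\]
We call $\cS(\bz)$ the effective sparsity of $\bz$. For $p=1$ it is the numerical sparsity of \cite{Lopes}.

Throughout, $1\le s\le s_*=m/\ln(\eu n/m)$. Let $\varphi(S):=S\ln(\eu n/S)$ for $1\le S\le n$. The function $\varphi$ is increasing, and $\varphi(S)/S$ is decreasing. With $L=\ln(\eu n/m)=m/s_*\ge1$ we have $\ln(\eu n/S)=L+\ln L+\ln(s_*/S)$. Hence
\begin{equation}\label{eq:phi}
\varphi(S)\le m\frac{S}{s_*}\Bigl(2+\ln_+\frac{s_*}{S}\Bigr)\quad(1\le S\le n),
\qquad \varphi(S)\ge m\frac{S}{s_*}\quad(1\le S\le m),
\end{equation}
where $\ln_+=\max\{\ln,0\}$. The error levels that appear below are
\begin{equation}\label{eq:rates}
V:=\sigma^2\varphi(s),\qquad
N:=\begin{cases}m\sigma^2(s/s_*)^{\kappa},&\kappa<1,\\ V,&\kappa\ge1,\end{cases}
\qquad F(X):=\min\Bigl\{X^2,\Bigl(\frac{N}{X^p}\Bigr)^{1/\nu}\Bigr\}.
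\end{equation}
Thus $V$ is the benchmark. We have $F(X)\le N$ for all $X>0$, with equality at $X^2=N$. By \eqref{eq:phi}, $V\le CN$, and for $\kappa<1$ we have $V/N\to0$ as $s/s_*\to0$.

Part (iii) of the first lemma is a quantitative form of the argument for \cite[Theorem 4.1]{Xu}.

\begin{lemma}[Ratio Estimates]\label{lem:ratio}
The following statements hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\bz\ne\bm0$, then $1\le\cS(\bz)\le\|\bz\|_0$ and $\|\bz\|_1\le\sqrt{\cS(\bz)}\,\|\bz\|_2$.
\item If $|z_1|=\|\bz\|_\infty>0$ and $\bw=\bz-z_1\be_1$, then $\cR(\bz)-1\ge\|\bw\|_p^p/(2\|\bz\|_2^p)$.
\item Let $\bx\in\Sigma_s$, $\bz=\bx+\bh$, $X=\|\bx\|_2$, and $t=\|\bh\|_2$. Then
\begin{equation}\label{eq:down}
\cR(\bx)-\cR(\bz)\le2s^\nu(t/X)^p.
\end{equation}
If moreover $\cR(\bh)>6s^\nu$, then
\begin{equation}\label{eq:up}
\cR(\bz)-\cR(\bx)\ge\tfrac14\cR(\bh)\min\{1,(t/X)^p\}.
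\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\|\bz\|_2=1$. Then $1\le\|\bz\|_p^p\le\|\bz\|_0^{\nu}$. With $\theta=1/(2\nu)$ we have $1=\theta p+2(1-\theta)$, so H\"older's inequality gives $\|\bz\|_1\le(\|\bz\|_p^p)^{\theta}=\sqrt{\cS(\bz)}$.

(ii) By concavity, $\|\bz\|_2^p\le|z_1|^p+\frac p2|z_1|^{p-2}\|\bw\|_2^2\le|z_1|^p+\frac12\|\bw\|_p^p$. Subtract this from $\|\bz\|_p^p=|z_1|^p+\|\bw\|_p^p$.

(iii) Let $T$ be the support of $\bx$. We have $\|\bh_T\|_p^p\le s^\nu t^p$, $\cR(\bx)\le s^\nu$, and
\[
\|\bz\|_p^p\ge\|\bx\|_p^p-\|\bh_T\|_p^p+\|\bh_{T^c}\|_p^p,\qquad \|\bz\|_2^p\le X^p+t^p.
\]
For \eqref{eq:down} we may assume $\cR(\bz)\le s^\nu$. Then
$\cR(\bz)X^p\ge\|\bz\|_p^p-s^\nu t^p\ge\|\bx\|_p^p-2s^\nu t^p$,
as required. If $\cR(\bh)>6s^\nu$, then
\[
(\cR(\bz)-\cR(\bx))\|\bz\|_2^p\ge\|\bz\|_p^p-\|\bx\|_p^p-s^\nu t^p\ge(\cR(\bh)-3s^\nu)t^p\ge\tfrac12\cR(\bh)t^p>0.
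\]
Since $\|\bz\|_2^p\le2\max\{X^p,t^p\}$, \eqref{eq:up} follows.
\end{proof}

Since $\cR\ge1=\cR(\bm0)$, the function $\cH_\zeta$ is lower semicontinuous (l.s.c.). We call $\bA$ \emph{admissible} if it has rank $m$ and its columns have Euclidean norm at most $2$. The value $2$ is only a normalization. The next proof uses the standard Jensen bound for Gaussian order statistics, as in \cite{BLT}.

\begin{lemma}[Noise Bounds]\label{lem:noise}
There is $\gamma=\gamma(\eta)\ge1$ such that, for every admissible $\bA$, the event $\Omega$ defined by
\begin{subequations}
\begin{align}
\gamma^{-1}\sigma\sqrt m&\le\|\beps\|_2\le\gamma\sigma\sqrt m,\label{eq:noise1}\\
|\langle\beps,\bA\bh\rangle|&\le\gamma\sigma\sqrt{\varphi(\cS(\bh))}\,\|\bh\|_2\qquad\forall\bh\in\mathbb{R}^n\label{eq:noise2}
\end{align}
\end{subequations}
has probability at least $1-\eta$.
\end{lemma}

\begin{proof}
By the Markov and Chernoff inequalities, \eqref{eq:noise1} fails with probability at most $\gamma^{-2}+(\eu/\gamma^2)^{m/2}$. This is at most $\eta/2$ for large $\gamma$.

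The entries of $\bm\xi=\bA^\top\beps/(2\sigma)$ are centered Gaussian variables of variance at most one, so $\mathbb{E}\exp(\xi_i^2/4)\le\sqrt2$. With probability at least $1-\eta/2$ we therefore have $\sum_i\exp(\xi_i^2/4)\le3n/\eta$. Given $\bh$, let $S=\cS(\bh)$ and $j=\lceil S\rceil$, and let $\Lambda^2$ be the mean of the $j$ largest values of $\xi_i^2$. Jensen's inequality gives
\[
\Lambda^2\le4\ln\frac{3n}{\eta j}\le4\ln(3/\eta)\ln(\eu n/S).
\]
The remaining entries of $\bm\xi$ have magnitude at most $\Lambda$. By Lemma \ref{lem:ratio}(i),
$|\langle\bm\xi,\bh\rangle|\le\Lambda(\sqrt j\|\bh\|_2+\|\bh\|_1)\le3\Lambda\sqrt S\|\bh\|_2$,
which gives \eqref{eq:noise2}.
\end{proof}

We also need the lower bound for Gelfand widths of Foucart, Pajor, Rauhut and Ullrich \cite[Theorem 1.1]{FPRU}. It states that, for $0<p\le1$, $p<q\le2$ and $m<n$, every $\bA\in\mathbb{R}^{m\times n}$ has a nonzero $\bv\in\ker(\bA)$ with
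\begin{equation}\label{eq:gelfand}
\|\bv\|_q\ge c_{p,q}\min\{1,1/s_*\}^{1/p-1/q}\,\|\bv\|_p.
\end{equation}
We combine it with a passage to infinity along the kernel, as in \cite[Lemma 3.3]{Zeng}.

\begin{lemma}[Cost of Interpolation]\label{lem:interp}
There is $C_p\ge1$ such that, if $\bA$ has rank $m$, then
\[
\inf\{\cR(\bz):\bA\bz=\by\}\le\bar r:=C_p\,s_*^{\nu}\qquad\forall\by\in\mathbb{R}^m.
\]
\end{lemma}

\begin{proof}
If $m=n$, then $s_*=n$ and Lemma \ref{lem:ratio}(i) applies. Otherwise, \eqref{eq:gelfand} with $q=2$ gives a nonzero $\bv\in\ker(\bA)$ with $\cR(\bv)\le C_ps_*^\nu$. For any solution $\bz$ of $\bA\bz=\by$, the vectors $\bz+t\bv$ are also solutions, and $\cR(\bz+t\bv)\to\cR(\bv)$ as $t\to\infty$.
\end{proof}

The upper bounds require a restricted isometry condition. For $1\le k\le n$, let
\[
\delta(k):=\sup\bigl\{\bigl|\|\bA\bh\|_2-\|\bh\|_2\bigr|:\ \|\bh\|_2\le1,\ \|\bh\|_1\le\sqrt k\bigr\}.
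\]
By homogeneity and Lemma \ref{lem:ratio}(i), every $\bh$ satisfies
\begin{equation}\label{eq:rip}
\bigl|\|\bA\bh\|_2-\|\bh\|_2\bigr|\le\delta(k)\max\Bigl\{\|\bh\|_2,\frac{\|\bh\|_1}{\sqrt k}\Bigr\}
\le\delta(k)\max\Bigl\{1,\sqrt{\frac{\cS(\bh)}{k}}\Bigr\}\|\bh\|_2.
\end{equation}
Suppose that $\bA$ has independent $\mathcal{N}(0,1/m)$ entries. The set defining $\delta(k)$ has Gaussian width at most an absolute multiple of $\sqrt{\varphi(k)}$ \cite{PV}. The matrix deviation inequality \cite{LMPV} then shows that $\delta(k)$ is at most an absolute multiple of $\sqrt{\varphi(k)/m}$, with probability at least $1-2\eu^{-\varphi(k)}$. By \eqref{eq:phi}, there is an absolute constant $c_0\in(0,1)$ such that $\delta(c_0s_*)\le1/2$ with probability at least $1-2\eu^{-c_0m}$, provided $c_0s_*\ge1$. We fix this $c_0$.

\begin{definition}[Well-Conditioned Matrix]
The matrix $\bA$ is \emph{well conditioned} if it has rank $m$, $c_0s_*\ge1$, and $\delta(c_0s_*)\le1/2$.
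\end{definition}

A well-conditioned matrix is admissible, and it satisfies
\begin{equation}\label{eq:wc}
\tfrac12\|\bh\|_2\le\|\bA\bh\|_2\le\tfrac32\|\bh\|_2\qquad\text{whenever }\cS(\bh)\le c_0s_*.
\end{equation}
Orthogonal matrices have $\delta\equiv0$. For a random matrix independent of the noise, all results below are applied conditionally on the matrix.

\section{The lower bound for the $\ell_p/\ell_2$ model}\label{sec:lower}
In this section, a small deterministic example shows the obstruction. We then prove that it occurs for every admissible matrix.

\subsection{A toy example}
Take $p=1/2$, $\alpha=1$, $\bA=\bm I$, and $n=10^4$. Let $\bb$ equal $2$ on a set $T$ of $16$ coordinates and $1$ elsewhere. Soft, half and hard thresholding all select $T$ when the threshold lies between $1$ and $2$. In contrast, no value of $\zeta$ gives a global minimizer of \eqref{eq:model} with support $T$.

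Indeed, let $\bz$ be such a minimizer and $r=\cR(\bz)\in(1,8]$. Lemma \ref{lem:ratio}(i) gives
\[
\|\bb-\bz\|_2^2\ge\|\bb\|_2^2-\frac{\langle\bb,\bz\rangle^2}{\|\bz\|_2^2}\ge\|\bb\|_2^2-4r^{4/3}.
\]
Comparing $\bz$ with the vector that keeps one entry of $\bb_T$, and using convexity on $[1,8]$, we get $2\zeta(r-1)\le4(r^{4/3}-1)\le\frac{60}{7}(r-1)$. But then
\[
2\cH_\zeta(\bb)\le\tfrac{60}{7}\,n^{3/4}<8572<n-16\le2\cH_\zeta(\bz),
\]
a contradiction.

\subsection{Arbitrary sensing matrices}
The example compares a minimizer with a one-sparse vector and with an interpolant. In general, these two comparisons eliminate $\zeta$.

\begin{lemma}[Two-Point Comparison]\label{lem:chord}
Let $\bA$ have rank $m$, and let $\bz$ be a global minimizer of $\cH_\zeta$ for some $\zeta>0$. Then $\cR(\bz)\le\bar r$. Moreover, for every $\bz_0$ with at most one nonzero entry and $\by=\bb-\bA\bz_0$,
\begin{equation}\label{eq:chord}
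\|\by\|_2^2\,\bigl(\cR(\bz)^\alpha-1\bigr)\le\bar r^{\alpha}\bigl(\|\by\|_2^2-\|\bb-\bA\bz\|_2^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Write $J=\cR(\bz)^\alpha\ge1$ and $G=\|\by\|_2^2-\|\bb-\bA\bz\|_2^2$. Comparison with $\bz_0$ gives $2\zeta(J-1)\le G$. Lemma \ref{lem:interp} gives $\cH_\zeta(\bz)\le\zeta\bar r^\alpha$, that is,
\[
0\le\|\by\|_2^2-G\le2\zeta(\bar r^\alpha-J).
\]
In particular $J\le\bar r^\alpha$. Multiplying by $J-1$ yields $(\|\by\|_2^2-G)(J-1)\le G(\bar r^\alpha-J)$. Hence $\|\by\|_2^2(J-1)\le G(\bar r^\alpha-1)\le G\bar r^\alpha$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<p\le1$, $0<\alpha<2/(2-p)$, and $2\le s\le s_*$, and let $\bA$ be admissible. Then the following statements hold, with signals that do not depend on the noise.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is $\bx\in\Sigma_s$ such that, on the event $\Omega$ of probability at least $1-\eta$,
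\[
\err(\bx)\ge c\,m\sigma^2(s/s_*)^{\alpha(1-p/2)}.
\]
\item Let $\alpha=1$. For every $X>0$ with $F(X)\ge CV$, there is $\bx\in\Sigma_s$ with $\|\bx\|_2=X$ such that $\err(\bx)\ge cF(X)$ on $\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first derive an inequality common to both parts. Consider the unit vectors with entries $\pm(s-1)^{-1/2}$ in positions $2,\dots,s$. The average of $\|\bA\bd\|_2^2$ over these vectors $\bd$ is at most $4$, so we can fix one with $\|\bA\bd\|_2\le2$. For
\begin{equation}\label{eq:Drange}
0<D\le\min\Bigl\{\frac{X}{\sqrt5},\frac{\sigma\sqrt m}{4\gamma}\Bigr\},
\end{equation}
put $B=\sqrt{X^2-D^2}\ge2D$ and $\bx=B\be_1+D\bd$. Then $\bx\in\Sigma_s$ and $\|\bx\|_2=X$.

Suppose that $\Omega$ occurs and $\err(\bx)<D^2/4$. Choose a global minimizer $\bz$, for some $\zeta$, with $\|\bz-\bx\|_2\le D/2$. Let $\bw=\bz-z_1\be_1$ and $S=\cS(\bw)$. Then
\[
\frac D2\le\|\bw\|_2\le\frac{3D}2\le z_1,\qquad
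\|\bw\|_1\ge\sqrt{s-1}\,\langle\bw,\bd\rangle\ge\sqrt{s-1}\,\frac D2,\qquad
\|\bz\|_2\le\frac{5X}4.
\]
Parts (i) and (ii) of Lemma \ref{lem:ratio} now give
\begin{equation}\label{eq:Sbig}
S\ge\frac{s-1}{9}\ge\frac{s}{18},\qquad \cR(\bz)-1\ge\frac15S^\nu\Bigl(\frac DX\Bigr)^p.
\end{equation}

Apply Lemma \ref{lem:chord} with $\bz_0=B\be_1$. Here $\by=D\bA\bd+\beps$, so $\|\by\|_2\ge\sigma\sqrt m/(2\gamma)$ by \eqref{eq:noise1} and \eqref{eq:Drange}. Let $\bh=\bz-\bz_0=(z_1-B)\be_1+\bw$. Applying \eqref{eq:noise2} to the two summands of $\bh$, we obtain
\begin{align*}
\|\by\|_2^2-\|\bb-\bA\bz\|_2^2
&=2\langle D\bA\bd,\bA\bh\rangle-\|\bA\bh\|_2^2+2\langle\beps,\bA\bh\rangle\\
&\le4D^2+4\gamma\sigma\sqrt{\varphi(S)}\,D.
\end{align*}
Therefore \eqref{eq:chord} implies
\begin{equation}\label{eq:key}
\frac{m\sigma^2}{s_*^{\kappa}}\bigl(\cR(\bz)^\alpha-1\bigr)\le C\bigl(D^2+\sigma\sqrt{\varphi(S)}\,D\bigr),
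\end{equation}
where $C$ does not depend on $D$ or $X$.

(i) Take $X=\sqrt5D$. By \eqref{eq:Sbig}, $\cR(\bz)\ge1+S^\nu/12\ge13/12$. Hence
\[
\cR(\bz)^\alpha-1\ge\bigl(1-(12/13)^\alpha\bigr)\cR(\bz)^\alpha\ge cS^\kappa.
\]
Also $S\le Cs_*$, because $\cR(\bz)\le\bar r$. Put $Y=m\sigma^2(S/s_*)^\kappa$. Since $\kappa<1$, the function $u^{1-\kappa}(2+\ln_+(1/u))$ is bounded on $(0,C]$, so \eqref{eq:phi} gives $\sigma^2\varphi(S)\le CY$. Thus \eqref{eq:key} yields $Y\le C(D^2+\sqrt Y D)$, and therefore $Y\le CD^2$. By \eqref{eq:Sbig},
\[
N\le18Y\le C_1D^2
\]
for a constant $C_1$. Now choose $D^2=c_1N$ with $c_1<\min\{1/C_1,(4\gamma)^{-2}\}$. This choice satisfies \eqref{eq:Drange}, since $N\le m\sigma^2$, and it contradicts the last display. Hence $\err(\bx)\ge c_1N/4$ on $\Omega$.

(ii) For $\alpha=1$, \eqref{eq:Sbig} and \eqref{eq:key} give
\[
N\Bigl(\frac Ss\Bigr)^{\nu}\Bigl(\frac DX\Bigr)^p\le C\bigl(D^2+\sigma\sqrt{\varphi(S)}\,D\bigr).
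\]
We have $\sigma^2\varphi(S)\le\max\{1,S/s\}V$. Since $S/s\ge1/18$ and $\nu\ge1/2$, division by $(S/s)^\nu$ gives
\[
N(D/X)^p\le C(D^2+\sqrt VD).
\]
If $D^2\ge V$, it follows that $N/X^p\le CD^{2\nu}$, and so $F(X)\le C_2D^2$ for a constant $C_2$. Choose $D^2=c_2F(X)$ with $c_2<\min\{1/C_2,1/5,(4\gamma)^{-2}\}$. Then \eqref{eq:Drange} holds, because $F(X)\le\min\{X^2,m\sigma^2\}$. If $F(X)\ge V/c_2$, then $D^2\ge V$ and we have a contradiction. Hence $\err(\bx)\ge c_2F(X)/4$ on $\Omega$.
\end{proof}

\begin{remark}
Part (i) also covers the penalty $J(\bz)=\|\bz\|_p^p/\|\bz\|_q^p$ of \cite{YH26} for $1<q\le2$, with $J(\bm0)=1$ and constants depending also on $q$. Put $\kappa=1-p/q$ and $\alpha=\kappa/\nu$. The proof needs only three facts: $J=1$ on one-sparse vectors, $J\ge\cR^\alpha$, and $\inf\{J(\bz):\bA\bz=\bb\}\le Cs_*^\kappa$. The second is H\"older's inequality, and the third follows from \eqref{eq:gelfand} as in Lemma \ref{lem:interp}. The resulting lower bound is $c\,m\sigma^2(s/s_*)^{1-p/q}$.
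\end{remark}

\section{Matching upper bounds}\label{sec:upper}
In this section, we show that Theorem \ref{thm:lower} is attained for $\alpha\ge1$, and we locate the exponent at which the benchmark rate returns. We first bound the amount of noise that a vector of given effective sparsity can fit.

\begin{lemma}[Noise Fitting]\label{lem:fit}
Let $\bA$ be well conditioned. On $\Omega$, every $\bh\in\mathbb{R}^n$ satisfies, with $S=\cS(\bh)$,
\begin{equation}\label{eq:fit}
\langle\beps,\bA\bh\rangle^2\le C\sigma^2\min\{m,\varphi(S)\}\,\|\bA\bh\|_2^2.
\end{equation}
Moreover, for $1\le S\le n$ if $\kappa<1$, and for $s\le S\le n$ if $\kappa\ge1$,
\begin{equation}\label{eq:envelope}
\sigma^2\min\{m,\varphi(S)\}\le CN(S/s)^\kappa.
\end{equation}
\end{lemma}

\begin{proof}
The bound \eqref{eq:fit} with $m$ in place of the minimum follows from \eqref{eq:noise1}. If $S\le c_0s_*$, the bound with $\varphi(S)$ follows from \eqref{eq:noise2} and \eqref{eq:wc}. If $S>c_0s_*$, then $\varphi(S)\ge\varphi(c_0s_*)\ge c_0m$ by \eqref{eq:phi}. This proves \eqref{eq:fit}.

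For $\kappa<1$, the right side of \eqref{eq:envelope} is $Cm\sigma^2(S/s_*)^\kappa$. The claim is clear for $S\ge s_*$ and follows from \eqref{eq:phi} for $S\le s_*$. For $\kappa\ge1$, use $\varphi(S)\le(S/s)\varphi(s)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $0<p\le1$ and $\alpha\ge1$, let $\bA$ be well conditioned, and let $36s\le c_0s_*$. For $\bx\in\Sigma_s$ and $X=\|\bx\|_2$, define
\[
\zeta_1=C_3\frac{N}{s^\kappa},\qquad \zeta_2=C_3\Bigl(\frac Vs\Bigr)^{\nu}X^p\,\cR(\bx)^{1-\alpha},
\]
where $C_3=C_3(p,\alpha,\eta)$ is sufficiently large. On $\Omega$, the following statements hold for all $\bx\in\Sigma_s$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $\zeta=\zeta_1+\zeta_2$, the function $\cH_\zeta$ has a global minimizer, and every global minimizer $\bz$ satisfies
\[
\|\bz-\bx\|_2^2\le C\bigl(V+F(X)\bigr).
\]
In particular, $\err(\bx)\le CN$.
\item There is a constant $C_4$ such that, if $X^2>C_4V$, then $\cH_{\zeta_2}$ has a local minimizer $\bz$ with $\|\bz-\bx\|_2^2\le C_4V$.
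\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\bz\ne\bx$ satisfy $\cH_\zeta(\bz)\le\cH_\zeta(\bx)$. Write $\bh=\bz-\bx$, $t=\|\bh\|_2$, $S=\cS(\bh)$, and $r=\cR(\bx)$. Then
\begin{equation}\label{eq:basic}
\zeta\bigl(\cR(\bz)^\alpha-r^\alpha\bigr)\le G:=\langle\beps,\bA\bh\rangle-\tfrac12\|\bA\bh\|_2^2.
\end{equation}
By \eqref{eq:fit} and \eqref{eq:noise2},
\begin{equation}\label{eq:G}
G\le C\sigma^2\min\{m,\varphi(S)\},\qquad G\le\gamma\sigma\sqrt{\varphi(S)}\,t.
\end{equation}

We claim that $\cR(\bh)\le6s^\nu$. Otherwise $S>s$, and $\Delta=\cR(\bz)-r$ is positive and satisfies \eqref{eq:up}. Since $\alpha\ge1$, the left side of \eqref{eq:basic} is at least $\zeta\max\{\Delta^\alpha,r^{\alpha-1}\Delta\}$.

\textbf{Case 1:} $t>X$. By \eqref{eq:up}, \eqref{eq:G} and \eqref{eq:envelope},
\[
\zeta4^{-\alpha}S^\kappa\le G\le CN(S/s)^\kappa.
\]
This contradicts $\zeta\ge\zeta_1$ when $C_3$ is large.

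\textbf{Case 2:} $t\le X$. Use $\sigma^2\varphi(S)\le VS/s$, and take the geometric mean of the two bounds in \eqref{eq:G} with weights $1-p$ and $p$. This gives
\[
\tfrac14\zeta r^{\alpha-1}S^\nu(t/X)^p\le G\le C(VS/s)^\nu t^p,
\]
which contradicts $\zeta\ge\zeta_2$ when $C_3$ is large.

We fix such a $C_3$. The claim gives $S\le36s\le c_0s_*$, so $\|\bA\bh\|_2\ge t/2$ and $\sigma^2\varphi(S)\le36V$. Convexity and \eqref{eq:down} give $r^\alpha-\cR(\bz)^\alpha\le2\alpha r^{\alpha-1}s^\nu(t/X)^p$. Since $r^{\alpha-1}s^\nu\le s^\kappa$, it follows from \eqref{eq:basic} that
\begin{equation}\label{eq:three}
t^2\le C\bigl(\sqrt V\,t+V^\nu t^p+NX^{-p}t^p\bigr),
\end{equation}
where the last term comes from $\zeta_1$. Consequently,
\begin{equation}\label{eq:tbound}
t^2\le C\bigl(V+(N/X^p)^{1/\nu}\bigr).
\end{equation}
Thus a nonempty sublevel set of the l.s.c.\ function $\cH_\zeta$ is bounded, and a global minimizer exists.

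A global minimizer also satisfies $\cH_\zeta(\bz)\le\cH_\zeta(\bm0)$, hence $\|\bb-\bA\bz\|_2\le\|\bb\|_2$. Expanding the squares gives
\[
\tfrac18t^2\le\tfrac12\|\bA\bh\|_2^2\le\langle\beps,\bA\bh\rangle+\langle\beps,\bA\bx\rangle+\tfrac12\|\bA\bx\|_2^2
\le C\bigl(\sqrt V\,t+\sqrt VX+X^2\bigr).
\]
So $t^2\le C(V+X^2)$. Together with \eqref{eq:tbound}, this proves (i).

(ii) Let $\bz$ minimize $\cH_{\zeta_2}$ over the compact ball $\|\bz-\bx\|_2\le X$, and repeat the argument. Case 1 cannot occur, Case 2 uses only $\zeta\ge\zeta_2$, and the last term of \eqref{eq:three} is absent. Hence $t^2\le C_4V$. If $X^2>C_4V$, then $\bz$ lies in the interior of the ball and is a local minimizer.
\end{proof}

\begin{corollary}[Critical Exponent]\label{cor:power}
Consider well-conditioned matrices and $2\le s\le c_0s_*/36$. For $1\le\alpha<2/(2-p)$ we have, on $\Omega$,
\[
\sup_{\bx\in\Sigma_s}\err(\bx)\asymp m\sigma^2(s/s_*)^{\alpha(1-p/2)}.
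\]
For any $\alpha>0$, a bound $\sup_{\bx\in\Sigma_s}\err(\bx)\le C\sigma^2s\ln(\eu n/s)$ holds on $\Omega$ throughout this range if and only if $\alpha\ge2/(2-p)$.
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:lower}(i) and \ref{thm:upper}(i). For $\kappa\ge1$ we have $N=V$, whereas for $\kappa<1$ we have $N/V\to\infty$ as $s/s_*\to0$.
\end{proof}

\begin{remark}
Let $\alpha=1$. In the range of Corollary \ref{cor:power}, the worst error among signals of norm $X$ is of order $F(X)$ whenever $F(X)\ge CV$. For $CV\le X^2\le N$, this is a fixed fraction of the signal energy. For $X^2\ge N$,
\[
F(X)=\sigma^2s\ln(\eu n/m)\Bigl(\frac{m\sigma^2}{X^2}\Bigr)^{p/(2-p)},
\]
which is at most $V$ once $X^2\ge m\sigma^2$. When $s/s_*$ is small, Theorem \ref{thm:upper}(ii) applies to the hard signal of Theorem \ref{thm:lower}(i). For that signal, some local minimizer is more accurate than every global minimizer, for every $\zeta$, by a factor of order at least $N/V$ in squared error.
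\end{remark}

\section{Sharp threshold analysis}\label{sec:sharp}
In this section, $\alpha=1$, and we determine the leading constant of the error. Define
\begin{equation}\label{eq:Gamma}
\Gamma(\by):=\sup_{\bA\bu\ne\bm0}\frac{\langle\by,\bA\bu\rangle}{\|\bA\bu\|_2\sqrt{\cR(\bu)}},
\qquad \mu:=\bigl(\mathbb{E}\,\Gamma(\beps)\bigr)^2,\qquad N_0:=\mu s^\nu.
\end{equation}
Thus $\Gamma(\beps)^2$ is the largest noise energy that can be fitted per unit of the ratio.

\begin{assumption}\label{ass:asym}
The exponent $p$ is fixed. The data $(m,n,s,\sigma,\bA)$ vary along a sequence in which $\bA$ is well conditioned, $s\to\infty$, $s/s_*\to0$, and $\delta(s)\to0$.
\end{assumption}

If $s\to\infty$ and $s/s_*\to0$, orthogonal matrices satisfy the conditions on $\bA$. By the bound in Section \ref{sec:notation}, Gaussian matrices satisfy them on events whose probabilities tend to one.

\subsection{The leading constant and the threshold}

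\begin{lemma}\label{lem:mu}
Under Assumption \ref{ass:asym}, $\Gamma(\beps)^2/\mu\to1$ in probability, and eventually $\mu\asymp m\sigma^2/s_*^\nu$. In particular, $N_0\asymp N$, $V=o(N_0)$, and $N_0=o(m\sigma^2)$.
\end{lemma}

\begin{proof}
Since $\cR\ge1$, the function $\Gamma$ is $1$-Lipschitz. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\Gamma(\beps)\le\sigma^2$. Take $\eta=1/2$. On $\Omega$, Lemmas \ref{lem:interp} and \ref{lem:fit} give
\[
c\,m\sigma^2/s_*^\nu\le\|\beps\|_2^2/\bar r\le\Gamma(\beps)^2\le Cm\sigma^2/s_*^\nu.
\]
The event $|\Gamma(\beps)-\sqrt\mu|\le2\sigma$ has probability at least $3/4$, so it meets $\Omega$. Since $m/s_*^\nu\ge s_*^{p/2}\to\infty$, the order of $\mu$ follows. Then $\mu/\sigma^2\to\infty$, and Chebyshev's inequality gives the convergence.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\alpha=1$, and let Assumption \ref{ass:asym} hold. Then the following limits hold in probability.
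\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\bx$ have exactly $s$ nonzero entries, all of the same magnitude, and let $\|\bx\|_2^2=\beta\mu s^{1-p/2}$ for a fixed $\beta>0$. Then
\[
\frac{\err(\bx)}{\|\bx\|_2^2}\longrightarrow\begin{cases}1,&\beta<1,\\0,&\beta>1.\end{cases}
\]
\item The worst-case error satisfies $\sup_{\bx\in\Sigma_s}\err(\bx)\big/\bigl(\mu s^{1-p/2}\bigr)\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\eta$. We work on the part of $\Omega$ where $|\Gamma(\beps)^2/\mu-1|$ is bounded by a suitable deterministic sequence tending to zero. By Lemma \ref{lem:mu}, this event can be given probability at least $1-\eta-o(1)$. All estimates below are uniform on it. Since $\eta$ is arbitrary, they imply convergence in probability. The proof has five steps.

\paragraph{Step 1: Approximation of the loss.}
For a fixed $K\ge1$, let $\cK=\{\bz:\|\bz\|_2^2\le KN_0,\ \cS(\bz)\le Ks\}$. If $\bx,\bz\in\cK$, then $\bh=\bz-\bx$ satisfies $\|\bh\|_2\le2\sqrt{KN_0}$ and $\|\bh\|_1\le2K\sqrt{sN_0}$. By \eqref{eq:rip} with $k=s$, we have $\|\bA\bh\|_2^2=\|\bh\|_2^2+o(N_0)$. Applying \eqref{eq:noise2} to $\bz$ and $\bx$ separately gives $\langle\beps,\bA\bh\rangle=O(\sqrt{VN_0})=o(N_0)$. Hence, uniformly for $\bx,\bz\in\cK$,
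\begin{equation}\label{eq:quad}
\|\bb-\bA\bz\|_2^2=\|\beps\|_2^2+\|\bz-\bx\|_2^2+o(N_0).
\end{equation}

\paragraph{Step 2: Parameters above $\mu/2$.}
Fix $\theta>1$ and $M>0$. Let $2\zeta=\theta\mu$, and let $\bx\in\Sigma_s$ satisfy $\|\bx\|_2^2\le MN_0$. Suppose that $\cH_\zeta(\bz)\le\cH_\zeta(\bm0)$, and put $U=\|\bA\bx\|_2+\Gamma(\beps)\sqrt{\cR(\bz)}$. Then
\[
0\le\theta\mu(\cR(\bz)-1)\le2\langle\bb,\bA\bz\rangle-\|\bA\bz\|_2^2\le2U\|\bA\bz\|_2-\|\bA\bz\|_2^2\le U^2.
\]
Taking square roots gives
\[
\bigl(\sqrt\theta-1-o(1)\bigr)\sqrt{\mu\cR(\bz)}\le\sqrt{\theta\mu}+\|\bA\bx\|_2=O(\sqrt{N_0}).
\]
So $\cS(\bz)=O(s)$, and \eqref{eq:wc} gives $\|\bz\|_2\le2\|\bA\bz\|_2\le4U=O(\sqrt{N_0})$. Thus global minimizers exist and lie in $\cK$ for some fixed $K\ge M$. Compare a global minimizer $\bz$ with $\bx$ and with $\bm0$, using \eqref{eq:quad} and $\mu=o(N_0)$. We obtain
\begin{equation}\label{eq:above}
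\|\bz-\bx\|_2^2+\theta\mu\cR(\bz)\le\min\{\theta N_0,\|\bx\|_2^2\}+o(N_0).
\end{equation}

\paragraph{Step 3: Part (i) for $\beta>1$.}
Let $\bx$ be as in (i), with any $\beta>0$. For $\bz\ne\bm0$, Lemma \ref{lem:ratio}(i) gives
\[
2\langle\bx,\bz\rangle-\|\bz\|_2^2\le\frac{\langle\bx,\bz\rangle^2}{\|\bz\|_2^2}
\le\|\bx\|_2^2\min\Bigl\{1,\frac{\cS(\bz)}s\Bigr\}\le\|\bx\|_2^2\frac{\cR(\bz)}{s^\nu}.
\]
Hence every $\bz$, including $\bm0$, satisfies
\begin{equation}\label{eq:flat}
Q(\bz):=\|\bx\|_2^2-\|\bz-\bx\|_2^2\le\beta\mu\cR(\bz).
\end{equation}
If $\beta>1$, take $\theta\in(1,\beta)$ and substitute \eqref{eq:flat} into \eqref{eq:above}. This gives $(1-\theta/\beta)\|\bz-\bx\|_2^2\le o(N_0)$, as required.

\paragraph{Step 4: Part (i) for $\beta<1$.}
By \eqref{eq:above}, $\err(\bx)\le\|\bx\|_2^2+o(N_0)$. For the reverse inequality, let $\bz$ be a global minimizer for an arbitrary $\zeta>0$, and suppose that $Q(\bz)\ge0$. We must show that $Q(\bz)=o(N_0)$, uniformly in $\zeta$ and $\bz$.

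We have $\|\bz\|_2\le2\|\bx\|_2$. Lemma \ref{lem:chord} gives $\cS(\bz)\le Cs_*$, so $\|\bA\bz\|_2\le C\|\bz\|_2$ by \eqref{eq:rip} with $k=c_0s_*$. The ratio is constant along the open ray through $\bz$, so optimality implies $\langle\bb,\bA\bz\rangle=\|\bA\bz\|_2^2$. Therefore
\begin{equation}\label{eq:smallgain}
\|\bb\|_2^2-\|\bb-\bA\bz\|_2^2=\|\bA\bz\|_2^2=O(N_0).
\end{equation}

Choose $\bu$ with $\|\bA\bu\|_2=1$ and $\langle\beps,\bA\bu\rangle\ge(1-o(1))\sqrt{\mu\cR(\bu)}$. Put $v=\cS(\bu)/s_*$. By \eqref{eq:fit}, \eqref{eq:phi} and Lemma \ref{lem:mu},
\[
v^\nu\le Cv\bigl(2+\ln_+(1/v)\bigr).
\]
Since $\nu<1$, this forces $v\ge c$. Hence $\mu\cR(\bu)\ge cm\sigma^2$, and so $N_0=o(\mu\cR(\bu))$. Since $\|\bA\bx\|_2^2=O(N_0)$, it follows that
$\tau:=\langle\bb,\bA\bu\rangle\ge(1-o(1))\sqrt{\mu\cR(\bu)}$.
Comparing $\bz$ with $\tau\bu$ and using \eqref{eq:smallgain}, we get
\[
2\zeta\cR(\bu)\ge\tau^2-O(N_0)\ge(1-o(1))\mu\cR(\bu).
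\]

Fix $\theta'\in(\beta,1)$. Eventually $2\zeta\ge\theta'\mu$, so comparison with $\bm0$ gives
\[
\theta'\mu(\cR(\bz)-1)\le\|\bb\|_2^2-\|\bb-\bA\bz\|_2^2.
\]
By \eqref{eq:smallgain}, $\cS(\bz)=O(s)$, and hence $\bz\in\cK$ for some fixed $K$. By \eqref{eq:quad}, the right side of the last display equals $Q(\bz)+o(N_0)$. Using \eqref{eq:flat} and $\mu=o(N_0)$, we conclude that $(\theta'/\beta-1)Q(\bz)\le o(N_0)$.

\paragraph{Step 5: Part (ii).}
The lower bound follows from (i) with $\beta$ arbitrarily close to $1$. For the upper bound, Theorem \ref{thm:upper}(i) shows that every $\bx\in\Sigma_s$ with $\|\bx\|_2^2>MN_0$ satisfies
\[
\err(\bx)\le C\bigl(V+M^{-p/(2\nu)}N_0\bigr).
\]
For a large fixed $M$, this is eventually at most $N_0$. For the remaining signals, \eqref{eq:above} gives $\err(\bx)\le(\theta+o(1))N_0$, and $\theta>1$ is arbitrary.
\end{proof}

Part (i) has the form of the all-or-nothing phenomenon of Reeves, Xu and Zadik \cite{RXZ}. Their threshold is information-theoretic. The threshold here is caused by the penalty: since $V=o(N_0)$, an estimator with the benchmark rate has vanishing relative error on both sides of it.

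\subsection{Orthogonal matrices}
For an orthogonal matrix, \eqref{eq:model} defines the proximal operator of the ratio. This is also the subproblem solved in each outer iteration of the ADMM in \cite{YH}. Let $Z\sim\mathcal{N}(0,1)$, and define
\begin{equation}\label{eq:Kp}
\psi_\lambda(y):=\max_{v\in\mathbb{R}}\bigl(2yv-v^2-\lambda|v|^p\bigr),\qquad
K_p:=\Bigl(\frac2p\Bigr)^{p/2}\nu^{-\nu}\,\sup_{\lambda>0}\lambda\bigl(\mathbb{E}\psi_\lambda(Z)\bigr)^{p/2}.
\end{equation}
For $p=1/2$, the maximizer defining $\psi_\lambda$ is given by half thresholding \cite{XuHalf}. For $p=1$, the formula becomes $K_1=4\max_{t>0}t\,(\mathbb{E}(|Z|-t)_+^2)^{1/2}$.

\begin{theorem}\label{thm:orth}
Let $\alpha=1$, $m=n$, and $\bA^\top\bA=\bm I$. Then $0<K_p<\infty$ and $\mu=(K_p+o(1))\sigma^2n^{p/2}$ as $n\to\infty$. Consequently, if $s\to\infty$ and $s/n\to0$, then
\[
\frac{\sup_{\bx\in\Sigma_s}\err(\bx)}{\sigma^2s^{1-p/2}n^{p/2}}\longrightarrow K_p\qquad\text{in probability}.
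\]
\end{theorem}

\begin{proof}
By rotation invariance and scaling, we may take $\bA=\bm I$ and $\sigma=1$. We first prove that every $\by\in\mathbb{R}^n$ satisfies
\begin{equation}\label{eq:identity}
\sup_{\lambda>0}\lambda^{2/p}\sum_{i=1}^n\psi_\lambda(y_i)=\frac p2\,\nu^{2/p-1}\,\Gamma(\by)^{4/p}.
\end{equation}
Both sides vanish at $\by=\bm0$. Otherwise, the left side is positive and equals the supremum of
\[
\lambda^{2/p}\bigl(2tI-t^2-\lambda t^pP\bigr),\qquad I=\langle\by,\bu\rangle,\quad P=\|\bu\|_p^p,
\]
over $\lambda,t>0$ and unit vectors $\bu$ with $I>0$. Substituting $\omega=\lambda t^pP$ turns this expression into
\[
(\omega/P)^{2/p}\bigl(2I/t-1-\omega/t^2\bigr).
\]
Its maximum over $t$ is $(\omega/P)^{2/p}(I^2/\omega-1)$. The maximum of the latter over $\omega$ is attained at $\omega=\nu I^2$ and equals $\frac p2\nu^{2/p-1}(I^2/P)^{2/p}$. Since $\sup_{\bu}I^2/P=\Gamma(\by)^2$, \eqref{eq:identity} follows.

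Let $f_\lambda(y)=\lambda^{2/p}\psi_\lambda(y)$. The maximum defining $\psi_\lambda(y)$ may be restricted to $|v|\le2|y|$. Hence $\psi_\lambda(y)$ is continuous in $\lambda$, lies in $[0,y^2]$, and vanishes for $\lambda\ge(2|y|)^{2-p}$. So $f_\lambda(y)$ extends continuously to the compact interval $\lambda\in[0,\infty]$, and $0\le f_\lambda(y)\le(2|y|)^{4/p}$. This bound shows that $K_p<\infty$. Also $K_p>0$, because $\psi_1(y)>0$ for large $|y|$.

The uniform law of large numbers holds for a continuous family with a compact parameter set and an integrable envelope \cite[Theorem 2]{Jennrich}. It gives
\[
\sup_{\lambda>0}\frac1n\sum_{i=1}^nf_\lambda(\varepsilon_i)\longrightarrow\sup_{\lambda>0}\mathbb{E}f_\lambda(Z)
\]
in probability. By \eqref{eq:identity}, $\Gamma(\beps)^2/n^{p/2}\to K_p$ in probability. Since $\operatorname{Var}\Gamma(\beps)\le1$, we obtain $\mu/n^{p/2}\to K_p$. The last assertion follows from Theorem \ref{thm:sharp}(ii), as $s_*=n$.
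\end{proof}

For the $\ell_{1/2}/\ell_2$ model, the worst-case squared error is therefore asymptotic to $K_{1/2}\sigma^2s^{3/4}n^{1/4}$, even with the best parameter. The threshold in Theorem \ref{thm:sharp}(i) corresponds to entries of magnitude asymptotic to $\sigma\sqrt{K_{1/2}}\,(n/s)^{1/8}$. By comparison, the minimax risk in this setting is asymptotic to $2\sigma^2s\ln(n/s)$ and is attained by soft thresholding \cite{DJHS}.

\section{Conclusions}\label{sec:conclusion}
We have determined how far error bounds for $\ell_p/\ell_2$ regularized least squares can be improved under Gaussian noise. For $2\le s\le s_*$, no admissible matrix and no tuning rule brings the worst-case squared error of global minimizers below the order $m\sigma^2(s/s_*)^{1-p/2}$. For $s$ at most a small multiple of $s_*$, well-conditioned matrices attain this order with an oracle parameter. In that setting, raising the ratio to the power $2/(2-p)$ restores the benchmark rate, and no smaller power does. Since the ratio and its powers have the same constrained minimizers, this distinction cannot be seen in the recovery theory for constrained models.

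Several questions remain open. Our upper bounds use parameters that depend on $\|\bx\|_2$ and, for $\alpha>1$, on $\cR(\bx)$, and we have not analyzed data-driven choices. We have no explicit formula for $\mu$ for Gaussian matrices. It would also be useful to know when ADMM reaches the accurate local minimizers of Theorem \ref{thm:upper}(ii).

\end{document}
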